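# Understanding the Excess Risk of Federated Learning: Sharp Rates through Sequential Model Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains a shared model on data that remain with heterogeneous clients. For non-convex losses, the usual stability bounds grow with the number of rounds $T$, which suggests a conflict between optimization and generalization. Zeng et al. (2024) study this conflict when the gradient norm dominates the optimization error along the training trajectory. They state an excess risk rate slower than $T^{-1/3}$, with an exponential factor for server momentum.

We determine the rate under this hypothesis. With $n$ samples, $B$ sample gradients per round and condition number $\kappa$, the last iterate has excess risk

$$
O\Big(\frac1{BT}+\frac1{T^2}+\frac{\log n}{n}+\frac{\min\{B,n\}^{1-1/(62\kappa)}}{n}\Big)
$$

for every $T$, in every dimension and for every fixed momentum $\beta<1$. A warm-up of the workload removes the last term. Lower bounds show that $1/(BT)$ and $(\log n)/n$ are necessary. Without warm-up, and for $B$ polynomial in $n$, the last term is also necessary up to the constant $62$.

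## 1 Introduction

FL alternates local training on clients with aggregation on a server (McMahan et al. 2017). The test loss of the resulting model depends on its optimization error and its generalization gap. The gap is commonly controlled by algorithmic stability (Hardt, Recht, and Singer 2016). Without convexity, every update may expand a perturbation, so the resulting FL bounds deteriorate as training continues (Sun, Niu, and Wei 2024; Shen, Sun, and Tao 2026).

The Libra framework of Zeng et al. (2024) tunes the two errors jointly. It avoids a global Polyak–Łojasiewicz (PL) condition and requires gradient dominance only at the iterates, in expectation. With $K$ local steps, its main result (Theorem 4 there) states

$$
\mathcal E_{\min}\le O\Big(\sqrt{\tfrac{\sigma_K^2\Delta}{KT}}+\tfrac{\sigma_K^2}{T}+\big(\tfrac{\sigma_n^2\Delta^2}{Kc}\big)^{1/3}T^{-\frac{1-c\psi}{3}}+\tfrac{\Delta}{K\sqrt{Tc}}\Big). \tag{1}
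$$

Here $\Delta$ is the initial error, $\sigma_K^2$ and $\sigma_n^2$ are variance parameters, $c$ is a step size constant and $\psi\in(1,2)$. With momentum $\beta$, the third term acquires a factor $(1+\beta)^{T/3}$.

Bound (1) needs a correction as well as an improvement. For $c\psi<1$ it tends to zero on a dataset of fixed size, which is impossible even in mean estimation (Theorem 5(a)). We therefore seek both the right decay in $T$ and the right statistical term.

**Contributions.**

- We introduce *sequential model stability*, which measures how well the final model can be predicted before a sample is first read. It controls the generalization gap without a square-root loss (Theorem 1), and it is bounded uniformly in $T$ (Theorem 3).
- Our main result, Theorem 4, replaces the decay in (1) by $1/(BT)+1/T^2$ and identifies the statistical terms. It holds for the last iterate. Momentum enters only through powers of $1/(1-\beta)$.
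- We prove lower bounds in $T$, $n$ and $B$ (Theorem 5). They show that the $O(1/n)$ rate known under a global PL condition (Lei and Ying 2021) fails under the trajectory condition.

The closest earlier guarantee under a trajectory condition is of order $n^{-1/2}$ and depends on the model class (Liu et al. 2022). To our knowledge, ours is the first dimension-free fast rate under such a condition. Appendix A gives further comparisons and the origins of our techniques.

## 2 Problem Formulation

Client $i\in[N]$ holds $n_i\ge2$ samples from a distribution $\mathcal P_i$ on $\mathcal Z_i$. All samples are independent. For a loss $\ell\ge0$, let $F_i(x)=\mathbb E_{z\sim\mathcal P_i}\ell(x;z)<\infty$, and let $f_i$ be the average loss on client $i$. Set

$$
F=\frac1N\sum_iF_i,\qquad f=\frac1N\sum_if_i,\qquad f_\star=\inf f,\qquad n=N\min_in_i .
$$

For balanced clients, $n$ is the total sample size.

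**Algorithm 1 (federated optimization with server SGD or momentum).** Fix $x^0$, $\beta\in[0,1)$, $\nu>0$ and $m^{-1}=0$. In round $t=0,\dots,T-1$:

1. Client $i$ starts at $x_i^{t,0}=x^t$ and takes $K$ steps $x_i^{t,k+1}=x_i^{t,k}-\eta_{l,t}g_i^{t,k}$. Here $g_i^{t,k}$ is the average gradient on an independent uniform subset of $b$ local samples.
2. The server forms $d^t=\frac1N\sum_i(x^t-x_i^{t,K})$.
3. It sets $m^t=\beta m^{t-1}+\nu d^t$ and $x^{t+1}=x^t-\eta_{g,t}m^t$.

Server SGD is the case $\beta=0$, $\nu=1$. We call $B=NKb$ the *workload* of a round and put $q=\min\{B,n\}$.

**Warm-up.** In this variant, round $t$ averages over $N_t=\min\{N,t+1\}$ uniformly chosen clients and uses

$$
b_t=\min\{b,\lceil (t+1)/N\rceil\},\qquad K_t=\min\{K,\lceil (t+1)/(Nb)\rceil\}.
$$

Its workload $B_t=N_tK_tb_t$ satisfies $\min\{B,t+1\}\le B_t\le\min\{B,2(t+1)\}$.

**Excess risk.** Expectations are over both the data and the algorithm. Following Zeng et al., we study

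$$
\mathcal E(x)=\underbrace{\mathbb E[F(x)-f(x)]}_{\mathcal E_G(x)}+\underbrace{\mathbb E[f(x)-f_\star]}_{\mathcal E_O(x)},\qquad \mathcal E_{\min}=\min_{t\le T}\mathcal E(x^t).
$$

Since $\mathbb Ef_\star\le\inf F$, we have $\mathcal E(x)\ge\mathbb EF(x)-\inf F$. The symbol $\lesssim$ hides only absolute constants.

## 3 Understanding How Convergence Produces Stability

The analysis has three steps. We reduce the gap to a prediction problem, bound the distance that the model has left to travel, and use early iterates to predict the final one.

### 3.1 Establishing Excess Risk through Sequential Stability

**Assumption 1.** Each $\ell(\cdot;z)$ is $L$-smooth. For every client $i$, dataset $(z_j)\in\mathcal Z_i^{n_i}$ and point $x$,

$$
\frac1{n_i}\sum_j\|\nabla\ell(x;z_j)-\nabla f_i(x)\|^2\le\sigma^2 .
$$

Zeng et al. also use per-sample smoothness and variance, in their Appendices B and C.

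Let $\mathcal I$ collect all client and index draws. List the samples as $z_1,z_2,\dots$ in order of the round $t_j$ in which they are first used. Break ties by a fixed rule, and give unused samples $t_j=T$. A sample of client $i$ has weight $w_j=1/(Nn_i)\le1/n$. Let $\mathcal F_j$ be generated by $\mathcal I,z_1,\dots,z_j$.

**Definition 1 (Sequential model stability).** For an output $x$,

$$
\mathcal S(x)=\mathbb E\sum_jw_j\big\|x-\mathbb E[x\mid\mathcal F_{j-1}]\big\|^2 .
$$

**Theorem 1 (Generalization gap via sequential stability).** Under Assumption 1, every square-integrable function $x$ of the data and $\mathcal I$ satisfies

$$
\mathcal E_G(x)\le2L\,\mathcal S(x)+\frac{\sigma^2(2+\log n)}{2Ln}.
$$

**Sketch of proof.** Expand the gap of sample $j$ around $\mathbb E[x\mid\mathcal F_{j-1}]$. The constant term has mean zero, and the linear term involves only one martingale increment of $x$. Appendix B sums these increments.

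**Remark (Connection with on-average stability).** The inequality of Lei and Ying (2020) turns a squared stability of order $1/n$ into a gap of order $n^{-1/2}$, unless the training loss is small. Theorem 1 of Zeng et al. replaces that training loss by $\|\nabla f\|^2$, but this replacement is invalid. For the squared loss on random signs, the sample mean has zero gradient and squared stability $2/n^2$, while its gap is $1/n$. Our proofs use none of that paper's theorems.

### 3.2 Remaining Travel and Model Stability Analysis

**Assumption 2.** For all datasets, $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_g$.

**Assumption 3.** For some $\mu\in(0,L]$ and all $t\le T$, $\ \mathcal E_O(x^t)\le\frac1{2\mu}\mathbb E\|\nabla f(x^t)\|^2$.

Assumption 3 is the hypothesis of Corollary 1 of Zeng et al., with their $C=1/(2\mu)$. Write $\Delta=\mathcal E_O(x^0)$ and

$$
\kappa=\frac L\mu,\qquad \tau=\Big\lceil\frac{192\kappa}{1-\beta}\Big\rceil,\qquad \bar\sigma=\sigma+\sigma_g,\qquad A=\Delta+\frac{\bar\sigma^2}\mu,\qquad \gamma=\frac1{62\kappa}.
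$$

**Definition 2 (Admissible schedule).** A schedule is admissible if $\eta_{g,t}>0$ is nonincreasing, the *effective step* satisfies

$$
\eta_t:=\nu K\eta_{l,t}\sum_{k\ge0}\beta^k\eta_{g,t+k}=\frac{12}{\mu(t+\tau)},
$$

and $K\eta_{l,t}\le\eta_t$ for $t<T$. Under warm-up, read $K_t$ for $K$.

One choice is $\eta_g=(1-\beta)/\nu$ with $\eta_{l,t}=\eta_t/K$. It includes FedAvg and does not depend on $T$. Another is a constant $\eta_l\le\eta_T/K$ with the decaying server rate $\eta_{g,t}=(\eta_t-\beta\eta_{t+1})/(\nu K\eta_l)$.

**Theorem 2 (Convergence and remaining travel).** Suppose that Assumptions 1–3 hold with an admissible schedule. With or without warm-up, for all $t\le T$,

$$
\mathcal E_O(x^t)+\mu\,\mathbb E\|x^T-x^t\|^2\ \lesssim\ \varepsilon_t:=\frac{\kappa\sigma^2}{\mu B(t+\tau)}+\frac{\tau^2A}{(t+\tau)^2}.
$$

**Theorem 3 (Global model stability, uniformly in time).** Under the same conditions,

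$$
\mu\,\mathcal S(x^T)\lesssim
\begin{cases}
\dfrac{\kappa\sigma^2\log n}{\mu n}+\tau A\dfrac{q^{1-\gamma}}n&\text{without warm-up},\\[2ex]
\tau^2A\dfrac{\log n}n&\text{with warm-up}.
\end{cases}
$$

**Sketch of proof.** Samples first read in round $t$ have total weight at most $B/n$. The iterate $x^t$ does not depend on them and predicts $x^T$ with squared error $O(\varepsilon_t/\mu)$. Summing over $t$ gives the logarithm. For the earliest samples, a short-time expansion bound provides a better predictor and saves the factor $q^{-\gamma}$. Appendix C proves both theorems.

### 3.3 Excess Risk of the Last Iterate

**Theorem 4 (Main result).** Suppose that Assumptions 1–3 hold with an admissible schedule. For all $N,K,b,T$ and $\beta\in[0,1)$, Algorithm 1 satisfies

$$
\mathcal E_{\min}\le\mathcal E(x^T)\lesssim\frac{\kappa\sigma^2}{\mu B(T+\tau)}+\frac{\tau^2A}{(T+\tau)^2}+\frac{\kappa^2\sigma^2\log n}{\mu n}+\kappa\tau A\frac{q^{1-\gamma}}n. \tag{2}
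$$

With warm-up,

$$
\mathcal E_{\min}\le\mathcal E(x^T)\lesssim\frac{\kappa\sigma^2}{\mu B(T+\tau)}+\frac{\tau^2A}{(T+\tau)^2}+\kappa\tau^2A\frac{\log n}n. \tag{3}
$$

**Longer training does not worsen the guarantee.** Both bounds decrease in $T$, through any number of passes over the data. No early stopping is needed while Assumption 3 holds.

**Momentum has a polynomial cost.** The parameter $\beta$ enters only through $\tau$. The $1/(BT)$ term and the logarithmic term of (2) do not grow with $\beta$.

**The trade-off on $K$ comes from the first rounds.** A larger workload reduces noise. It also exposes more samples while the model still has far to travel. Warm-up keeps the first effect and removes the second.

## 4 Tightness Evaluation

**Theorem 5 (Lower bounds).** There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Fix $\mu\in(0,1/200]$, balanced clients with $n\ge64$, and any $K,b,T$. Run server SGD with any positive deterministic steps satisfying $K\eta_{l,t}\le\eta_t\le1/4$, where $\eta_t=K\eta_{l,t}\eta_{g,t}$.

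For each quantity below, there is a problem with identical client distributions that satisfies Assumptions 1–3 with $L=\sigma=\sigma_g=C_0$ and $\Delta\le C_0$, and on which $\min_{t\le T}\mathbb EF(x^t)-\inf F$ is at least

$$
\text{(a)}\ \ \frac1{2(1+\min\{n,BT\})},\qquad
\text{(b)}\ \ \frac{\log n}{32n},\qquad
\text{(c)}\ \ c_0\mu^2\Big(\frac{\min\{\eta_0,\eta_1\}}B\Big)^{400\mu}\frac qn .
$$

Parts (a) and (b) also hold with warm-up. Part (a) holds for all step sizes and all momentum parameters.

**Sketch of proof.** Part (a) is mean estimation. In (b), the iterates spend an $\ell_1$ budget of order $\log n$ on the observed coordinates. In (c), the first two rounds record the first batch, and later rounds amplify the record until the model memorizes that batch. Appendix D gives the constructions.

## 5 Discussions

**Worst-case rates.** Fix the constants of Theorem 5 and use server SGD with an admissible schedule. With warm-up and $T\ge\min\{B,\sqrt n\}$, the worst-case value of $\mathcal E_{\min}$ is

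$$
\Theta\Big(\frac1{BT}+\frac{\log n}n\Big).
$$

Without warm-up, admissibility makes $\eta_0$ and $\eta_1$ of order one. For $B\le n^{O(1)}$, bounds (2) and (c) then identify the additional term as $q^{1-\Theta(1/\kappa)}/n$.

**Guiding the choice of local work.** With one local epoch per round, $B=n$ and the excess risk can remain $n^{-O(1/\kappa)}$ at every iterate. Part (c) shows that polynomially small initial learning rates do not prevent this. Bound (3) supports starting with little local work instead.

## 6 Conclusion

Gradient dominance along the trajectory limits how far the model can move after it reads a sample. This gives fast excess risk rates for non-convex FL with heterogeneous clients and server momentum. The statistical term is $(\log n)/n$, with a further cost for reading many samples early.

## References

- Amir, Koren, and Livni. 2021. SGD generalizes better than GD (and regularization doesn't help). COLT.
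- Charles and Papailiopoulos. 2018. Stability and generalization of learning algorithms that converge to global optima. ICML.
- Feldman. 2016. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS.
- Haddadpour, Kamani, Mahdavi, and Cadambe. 2019. Local SGD with periodic averaging: tighter analysis and adaptive synchronization. NeurIPS.
- Hardt, Recht, and Singer. 2016. Train faster, generalize better: stability of stochastic gradient descent. ICML.
- Karimi, Nutini, and Schmidt. 2016. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD.
- Lei, Sun, and Liu. 2023. Minibatch and local SGD: algorithmic stability and linear speedup in generalization. arXiv:2310.01139.
- Lei, Wang, and Yuan. 2026. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517.
- Lei and Ying. 2020. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML.
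- Lei and Ying. 2021. Sharper generalization bounds for learning with gradient-dominated objective functions. ICLR.
- Lin, Stich, Patel, and Jaggi. 2020. Don't use large mini-batches, use local SGD. ICLR.
- Liu, Yang, Hayou, and Li. 2022. From optimization dynamics to generalization bounds via Łojasiewicz gradient inequality. TMLR.
- McMahan, Moore, Ramage, Hampson, and Agüera y Arcas. 2017. Communication-efficient learning of deep networks from decentralized data. AISTATS.
- Schliserman, Sherman, and Koren. 2025. The dimension strikes back with gradients. ALT.
- Shen, Sun, and Tao. 2026. Rethinking the personalized relaxed initialization in the federated learning: consistency and generalization. arXiv:2604.12768.
- Smith, Kindermans, Ying, and Le. 2018. Don't decay the learning rate, increase the batch size. ICLR.
- Steele. 1986. An Efron–Stein inequality for nonsymmetric statistics. Annals of Statistics.
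- Sun, Niu, and Wei. 2024. Understanding generalization of federated learning via stability: heterogeneity matters. AISTATS.
- Yan, Yang, Li, Lin, and Yang. 2018. A unified analysis of stochastic momentum methods for deep learning. IJCAI.
- Zeng, Wu, Liu, Pan, Tang, and Xu. 2024. Understanding generalization of federated learning: the trade-off between model stability and optimization. arXiv:2411.16303.

## A. Related Works & Limitations

**Stability in FL.** For bounded Lipschitz losses and steps $c/t$, Shen, Sun, and Tao (2026) bound the gap by $O((NKT)^{cKL/(1+cKL)}/n)$. They combine this with an optimization bound under global PL, so their excess risk bound eventually grows with $T$. Lei, Wang, and Yuan (2026) obtain polynomial dependence on $1/(1-\beta)$ for convex losses.

**Gradient dominance.** Charles and Papailiopoulos (2018) connected PL with stability. Lei and Ying (2021) obtained $O(1/(n\mu))$ plus an optimization term, and Lei, Sun, and Liu (2023) obtained this rate for minibatch SGD. These results assume PL away from the trajectory as well. Under that stronger hypothesis they need neither the logarithm nor the workload term, both of which Theorem 5 shows to be necessary here. Liu et al. (2022) assume a Łojasiewicz inequality along the path of gradient flow or gradient descent, and insert the total path length into a Rademacher bound. We use the remaining distance separately for each sample.

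**Origins of the techniques.**

- Conditioning on a sample's first use, and the expansion estimate in Lemma 2, follow Hardt, Recht, and Singer (2016).
- The second-order expansion in Theorem 1 follows Lei and Ying (2020), with a different expansion point.
- The finite-length principle goes back to Łojasiewicz.
- The optimization rate in Theorem 2 is of a known type (Karimi, Nutini, and Schmidt 2016; Haddadpour et al. 2019). The auxiliary momentum sequence is standard (Yan et al. 2018).
- Theorem 5(c) draws on the high-dimensional and sample-encoding constructions of Feldman (2016), Amir, Koren, and Livni (2021), and Schliserman, Sherman, and Koren (2025).
- Growing the batch and delaying local steps were proposed by Smith et al. (2018) and Lin et al. (2020).

**Limitations.** Assumption 3 concerns the trajectory of the chosen schedule, and the schedule uses $L$ and $\mu$. We do not claim optimality of the $T^{-2}$ term or of the powers of $\kappa$ and $1/(1-\beta)$. The lower bounds concern Algorithm 1, and parts (b) and (c) use a dimension that grows with $T$. We report no experiments.

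## B. Generalization by Sequential Model Stability

**Proof of Theorem 1.** Condition on $\mathcal I$. The order and weights are then fixed, and the samples remain independent.

If sample $j$ belongs to client $i$, put $\xi_j=F_i-\ell(\cdot;z_j)$. This function is $2L$-smooth, and $F-f=\sum_jw_j\xi_j$. At a fixed point $p$ we have $\mathbb E\xi_j(p)=0$. Taking expectations in Assumption 1 also gives

$$
\mathbb E\|\nabla\xi_j(p)\|^2\le\frac{n_i}{n_i-1}\sigma^2\le2\sigma^2 .
$$

Let $M_j=\mathbb E[x\mid\mathcal F_j]$ and $\delta_j=\mathbb E\|M_j-M_{j-1}\|^2$. By smoothness,

$$
\xi_j(x)\le\xi_j(M_{j-1})+\langle\nabla\xi_j(M_{j-1}),x-M_{j-1}\rangle+L\|x-M_{j-1}\|^2 .
$$

The first term has mean zero because $M_{j-1}$ is independent of $z_j$. The gradient is $\mathcal F_j$-measurable, so $x$ may be replaced by $M_j$ in the expectation of the second term. With $W_j=w_1+\dots+w_j$, the Cauchy–Schwarz and Young inequalities give

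$$
w_j\mathbb E\langle\nabla\xi_j(M_{j-1}),x-M_{j-1}\rangle\le w_j\sigma\sqrt{2\delta_j}\le LW_j\delta_j+\frac{\sigma^2w_j^2}{2LW_j}.
$$

Orthogonality of martingale increments yields

$$
\sum_jW_j\delta_j=\sum_jw_j\sum_{k\ge j}\delta_k=\sum_jw_j\mathbb E\|x-M_{j-1}\|^2 .
$$

Let $j_0$ be the first index with $W_{j_0}\ge1/n$. Then

$$
\sum_j\frac{w_j^2}{W_j}\le W_{j_0}+\frac1n\sum_{j>j_0}\log\frac{W_j}{W_{j-1}}\le\frac{2+\log n}n .
$$

Sum over $j$ and average over $\mathcal I$. ∎

## C. Excess Risk Analysis of Algorithm 1

In this appendix, $|X|=(\mathbb E\|X\|^2)^{1/2}$ and $s_t=t+\tau$. We also write $\Gamma_t=\sum_{r<t}\eta_r$. Admissibility gives $L\eta_t\le(1-\beta)/16$.

### Auxiliary Lemmas

Let $g^t$ be the average of all $g_i^{t,k}$ in round $t$, so that $d^t=K_t\eta_{l,t}g^t$. Define $y^0=x^0$ and $y^{t+1}=y^t-\eta_tg^t$. Unrolling the momentum gives

$$
x^t=y^t+\sum_{r<t}\theta_{t,r}\eta_rg^r,\qquad
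\theta_{t,r}=\frac{\sum_{k\ge t}\beta^{k-r}\eta_{g,k}}{\sum_{k\ge r}\beta^{k-r}\eta_{g,k}}\in[0,\beta^{t-r}]. \tag{4}
$$

The upper bound on $\theta_{t,r}$ holds because $\eta_{g,k}$ is nonincreasing.

**Lemma 1 (Noise and client drift).** We can write $g^t=h^t+\zeta^t$, where $\zeta^t$ has mean zero given the data and the earlier rounds, and

$$
|\zeta^t|^2\le V_t:=\frac{\sigma^2}B+\frac{\tau\bar\sigma^2}{s_t},\qquad |h^t-\nabla f(x^t)|\le4L\eta_t(|h^t|+\bar\sigma).
$$

*Proof.* Let $e^t$ be the average of $\nabla f_i(x_i^{t,k})-\nabla f_i(x^t)$ over the active clients and their steps. Set $h^t=\nabla f(x^t)+e^t$. Then $\zeta^t$ is the client sampling error plus the average of the minibatch errors. These errors are martingale differences, so

$$
|\zeta^t|^2\le\frac{\sigma^2}{B_t}+\mathbf 1\{N_t<N\}\frac{\sigma_g^2}{N_t}\le\frac{\sigma^2}B+\frac{\bar\sigma^2}{t+1}\le V_t .
$$

Now condition on the data, the earlier rounds and the active clients. Let $D$ be the largest root mean square of $x_i^{t,k}-x^t$ over $i$ and $k$. The triangle inequality gives $D\le\eta_t(\|\nabla f(x^t)\|+\bar\sigma+LD)$. Hence

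$$
|e^t|\le2L\eta_t(|\nabla f(x^t)|+\bar\sigma)\le2L\eta_t(|h^t|+|e^t|+\bar\sigma).
$$

Rearranging proves the claim. ∎

**Lemma 2 (Short-time variance).** Without warm-up, for $t\le T$,

$$
\big|x^t-\mathbb E[x^t\mid\mathcal I]\big|^2\lesssim\frac{\sigma^2}{L^2q}\Big(\frac{s_t}\tau\Big)^{60\kappa}.
$$

*Proof.* Apply Assumption 1 to a dataset with $\lfloor n_i/2\rfloor$ copies of $z$ and all other entries $z'$. This gives $\|\nabla\ell(x;z)-\nabla\ell(x;z')\|\le3\sigma$ for $z,z'\in\mathcal Z_i$.

In this proof, samples keep their original labels. Replace sample $j$ by an independent copy and keep $\mathcal I$. Let $D_j^r$ be the distance between the two server iterates in round $r$, and let $c_{j,r}$ count the minibatches of that round containing $j$.

Since $(1+L\eta_{l,r})^K\le2$, corresponding local iterates differ by at most $2D_j^r$, plus $6\sigma\eta_{l,r}c_{j,r}/b$ on the client that owns $j$. The two values of $g^r$ therefore differ by at most

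$$
2LD_j^r+(3+6LK\eta_{l,r})\frac{\sigma c_{j,r}}B\le2LD_j^r+\frac{4\sigma c_{j,r}}B .
$$

By (4), $x^t=x^0-\sum_{r<t}(1-\theta_{t,r})\eta_rg^r$. The discrete Grönwall inequality now gives

$$
D_j^t\le\frac{4\sigma}Be^{2L\Gamma_t}\sum_{r<t}\eta_rc_{j,r}.
$$

Each $c_{j,r}$ is binomial with parameters $K$ and $b/n_i$, so $\sum_j\mathbb Ec_{j,r}^2\le B+B^2/n\le2B^2/q$.

The Efron–Stein inequality (Steele 1986) states that $\operatorname{Var}X\le\frac12\sum_j\mathbb E(X-X^{(j)})^2$ when $X$ is a square-integrable function of independent inputs and $X^{(j)}$ resamples input $j$. Apply it to each coordinate, given $\mathcal I$, and use Cauchy–Schwarz in $r$:

$$
\big|x^t-\mathbb E[x^t\mid\mathcal I]\big|^2\le\frac{16\sigma^2}q\Gamma_t^2e^{4L\Gamma_t}\le\frac{16\sigma^2}{L^2q}e^{5L\Gamma_t}.
$$

Finally, $L\Gamma_t\le\frac1{16}+12\kappa\log(s_t/\tau)$. ∎

### Step 1: Convergence and Remaining Travel

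**Proof of Theorem 2.** Put

$$
a_t=\mathcal E_O(y^t),\qquad Y_t=|\nabla f(y^t)|^2,\qquad H_t=|h^t|^2,\qquad u_t=|x^t-y^t| .
$$

*One round.* Smoothness, Young's inequality and Assumption 3 give $a_t\le|\nabla f(x^t)|^2/\mu+Lu_t^2$. Hence $\mu a_t\le2Y_t+3L^2u_t^2$. Smoothness and the centering of $\zeta^t$ also give

$$
a_{t+1}\le a_t-\frac{\eta_t}2\big(Y_t+H_t-|\nabla f(y^t)-h^t|^2\big)+L\eta_t^2(H_t+V_t).
$$

By Lemma 1, $\frac12|\nabla f(y^t)-h^t|^2\le L^2u_t^2+32L^2\eta_t^2(H_t+\bar\sigma^2)$. Using $L\eta_t\le1/16$, we obtain

$$
a_{t+1}\le\Big(1-\frac3{s_t}\Big)a_t+\eta_t\Big(-\frac{H_t}4+2L^2u_t^2+L\eta_tV_t+32L^2\eta_t^2\bar\sigma^2\Big). \tag{5}
$$

*Absorbing momentum.* By (4) and the orthogonality of the $\zeta^r$,

$$
u_t^2\le2\sum_{r<t}\beta^{t-r}\eta_r^2\Big(\frac{H_r}{1-\beta}+V_r\Big). \tag{6}
$$

Let $\omega_t=s_{t+1}^3\eta_t$. Since $\beta(1+1/\tau)^3\le(1+\beta)/2$, we have

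$$
\sum_{t>r}\beta^{t-r}\omega_t\le\frac{2\omega_r}{1-\beta},\qquad \beta^{t-r}\eta_r\le\frac{\omega_r}{s_t^3}. \tag{7}
$$

Combining (6), the first part of (7) and $L\eta_r\le(1-\beta)/16$ gives

$$
\sum_{r<t}2L^2\omega_ru_r^2\le\sum_{r<t}\omega_r\Big(\frac{H_r}{32}+\frac{L\eta_rV_r}2\Big).
$$

Multiply (5) by $s_{t+1}^3$, use $s_{t+1}^3(1-3/s_t)\le s_t^3$, and sum. For every $t\le T$,

$$
\begin{aligned}
s_t^3a_t+\frac18\sum_{r<t}\omega_rH_r
&\le\tau^3\Delta+\sum_{r<t}\omega_r\big(2L\eta_rV_r+32L^2\eta_r^2\bar\sigma^2\big)\\
&\lesssim\tau^3\Delta+\frac{\kappa\sigma^2s_t^2}{\mu B}+\frac{(\kappa\tau+\kappa^2)\bar\sigma^2s_t}\mu\ \lesssim\ s_t^3\varepsilon_t .
\end{aligned}\tag{8}
$$

*Optimization error.* By (6), the second part of (7), and (8),

$$
Lu_t^2\le s_t^{-3}\sum_{r<t}\omega_r\Big(\frac{H_r}8+2L\eta_rV_r\Big)\lesssim\varepsilon_t .
$$

Smoothness implies $Y_t\le2La_t$. Therefore

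$$
\mathcal E_O(x^t)\le a_t+\sqrt{Y_t}\,u_t+\tfrac L2u_t^2\le2a_t+Lu_t^2\lesssim\varepsilon_t .
$$

*Remaining travel.* We have

$$
|x^T-x^t|\le u_T+u_t+\Big(\sum_{r=t}^{T-1}\eta_r^2V_r\Big)^{1/2}+\sum_{r=t}^{T-1}\eta_r\sqrt{H_r}.
$$

The first three terms are $O(\sqrt{\varepsilon_t/\mu})$, since $\sum_{r\ge t}\eta_r^2V_r\lesssim V_t/(\mu^2s_t)$.

Split the last sum into blocks $J_k=\{r<T:S_k\le s_r<2S_k\}$, where $S_k=2^ks_t$. The sequence $s_r\varepsilon_r$ is nonincreasing, so (8) gives $\sum_{J_k}s_r^2H_r\lesssim\mu S_k^32^{-k}\varepsilon_t$. Thus

$$
\sum_{J_k}\eta_r\sqrt{H_r}\le\frac{12}\mu\Big(\sum_{J_k}s_r^{-4}\Big)^{1/2}\Big(\sum_{J_k}s_r^2H_r\Big)^{1/2}\lesssim2^{-k/2}\sqrt{\varepsilon_t/\mu}.
$$

Summing over $k\ge0$ finishes the proof. ∎

### Step 2: Model Stability

**Proof of Theorem 3.** Conditional expectation minimizes squared error. We may therefore bound $\mathcal S(x^T)$ using any $\mathcal F_{j-1}$-measurable predictor for sample $j$. Every $x^t$ with $t\le t_j$ is such a predictor.

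Unused samples contribute zero. For used samples with $t_j\ge n$, take $x^n$. Their weights sum to at most one, so their contribution to $\mu\mathcal S(x^T)$ is at most a constant times

$$
\varepsilon_n\le\frac{\kappa\sigma^2}{\mu n}+\frac{\tau A}n .
$$

It remains to treat $t_j<\min\{n,T\}$. For every realization of $\mathcal I$, the samples with $t_j=t$ have total weight at most $\min\{1,B_t/n\}$.

*With warm-up.* Take $x^{t_j}$. By Theorem 2 and $B_t\le\min\{B,2s_t\}$, the contribution is at most a constant times

$$
\sum_{t<n}\frac{B_t}n\varepsilon_t\le\frac1n\sum_{t<n}\frac{\kappa\sigma^2/\mu+2\tau^2A}{s_t}\lesssim\frac{\tau^2A\log n}n .
$$

*Without warm-up.* Let $t_*=\lfloor\tau q^\gamma\rfloor-\tau\ge0$, so that $\tau q^\gamma/2\le s_{t_*}\le\tau q^\gamma$. For $t_j<t_*$, take $\mathbb E[x^{\min\{t_*,T\}}\mid\mathcal I]$. Lemma 2 bounds the variance of this iterate by a constant times

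$$
\frac{\sigma^2}{L^2}q^{60\kappa\gamma-1}\le\frac A\mu q^{-2\gamma}\le\frac{\varepsilon_{t_*}}\mu .
$$

Together with Theorem 2, this bounds the squared prediction error by $O(\varepsilon_{t_*}/\mu)$. For $t_j\ge t_*$, take $x^{t_j}$. The total contribution is at most a constant times

$$
\frac qn\Big(t_*\varepsilon_{t_*}+\sum_{t_*\le t<n}\varepsilon_t\Big)\lesssim\frac{\kappa\sigma^2\log n}{\mu n}+\frac qn\cdot\frac{\tau^2A}{s_{t_*}}\lesssim\frac{\kappa\sigma^2\log n}{\mu n}+\tau A\frac{q^{1-\gamma}}n .\qquad∎
$$

### Step 3: Excess Risk

**Proof of Theorem 4.** Theorem 1 gives

$$
\mathcal E(x^T)\le\mathcal E_O(x^T)+2\kappa\mu\,\mathcal S(x^T)+\frac{\sigma^2(2+\log n)}{2Ln}.
$$

Insert Theorems 2 and 3. ∎

## D. Case Studies: Proof of Theorem 5

Assumptions 1–3 remain true when $L,\sigma,\sigma_g$ increase or $\mu$ decreases. The three constructions may therefore use different constants.

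### Part (a): Mean Estimation

Take $\ell(x;z)=(x-z)^2/2$ with uniform $z\in\{-1,1\}$ and $x^0=1$. The assumptions hold with $L=\mu=\sigma=1$, $\sigma_g=2$ and $\Delta\le2$.

Given $\mathcal I$, every iterate is an affine combination $x^t=\alpha_0+\sum_j\alpha_jz_j$ with deterministic coefficients. These sum to one, and at most $1+\min\{n,BT\}$ are nonzero. By Cauchy–Schwarz,

$$
\mathbb EF(x^t)-\inf F=\frac12\mathbb E\sum_{j\ge0}\alpha_j^2\ge\frac1{2(1+\min\{n,BT\})}.\qquad∎
$$

### Preliminaries for Parts (b) and (c)

The samples are uniform on $[d]$. The event $\mathcal G$ that they are all distinct is independent of $\mathcal I$ and has probability at least $1-n^2/d$.

We use the following consequence of Bernoulli's inequality. Let $\psi$ be affine with $\psi(x^t)\ge0$, and let $0\le c\le2$. If every local step $x\mapsto x'$ of round $t$ satisfies $\psi(x')\ge(1-c\eta_{l,t})\psi(x)$, then

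$$
\psi(x^{t+1})\ge(1-c\eta_t)\psi(x^t). \tag{9}
$$

### Part (b): The Logarithm

**Construction.** Let $R=\frac1{16}\log n$ and $d=2^{T+2}n^3$. Write $x=(y,u)$ with $u=(u_0,\dots,u_d)$, and start at $(1,0)$. Let $P$ be the Euclidean projection onto $\{\|u\|_1\le R\}$, and put $r(u)=u-P(u)$. Define

$$
\ell(x;z)=R+1+\frac{y^2}2+\frac{\|r(u)\|^2}2-u_z-\frac{u_0}n .
$$

This loss is nonnegative, convex and $1$-smooth, with $\sigma\le1$ and $\sigma_g\le2$.

**Trajectory.** Put $U=\sum_ku_k$ and $\iota=1+1/n$. For $u\ge0$, the projection is soft thresholding: $r_k=\min\{u_k,\vartheta\}$ for some $\vartheta\ge0$, and $\sum_kr_k=(U-R)_+$.

Since $r_k\le u_k$, (9) shows that all iterates satisfy $u\ge0$. They are supported on coordinate $0$ and the sample values, so $\vartheta\ge(U-R)_+/(n+1)$.

A local step adds $\eta_l(\iota-(U-R)_+)$ to $U$. Applying (9) to $R+\iota-U$ gives $U\le R+\iota$, and consequently $U$ never decreases.

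Next let $\psi=U/(n+1)-u_0$. If $\psi\ge0$, then $r_0\ge(U-R)_+/(n+1)-\psi$. A local step therefore gives

$$
\psi'=\psi+\eta_l\Big(r_0-\frac{(U-R)_+}{n+1}\Big)\ge(1-\eta_l)\psi .
$$

Hence $u_0\le(R+2)/n$ throughout.

**Assumption 3.** Let $\bar z=(e_0+\sum_je_{z_j})/n$, so that $\nabla f=(y,r-\bar z)$. Completing the square gives

$$
f=R+1+\tfrac12\|\nabla f\|^2-\tfrac12\|\bar z\|^2-\langle P(u),\bar z\rangle .
$$

Consequently $f-f_\star\le\frac12\|\nabla f\|^2+Z$, where $Z=R\|\bar z\|_\infty-\langle P(u),\bar z\rangle$. Consider the iterate $x^t$, whose first coordinate $y_t$ is deterministic.

- On $\mathcal G$, if $U\ge R$, then $\langle P(u),\bar z\rangle=R/n$ and $Z=0$.
- On $\mathcal G$, if $U<R$, then all earlier local iterates had $U\le R+\iota/4$. Each earlier round $k$ therefore increased $U$ by at least $\eta_k/2$, so $\Gamma_t\le2R$. By (9), $y_t\ge e^{-2\Gamma_t}\ge n^{-1/4}$. Thus $Z\le R/n\le y_t^2/4$.
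- Outside $\mathcal G$ we have $Z\le R$. Since $y_t^2\ge2^{-T}$, this event contributes at most $Rn^2/d\le y_t^2/4$ to $\mathbb EZ$.

Hence $\mathcal E_O(x^t)\le\mathbb E\|\nabla f(x^t)\|^2$. Assumption 3 holds with $\mu=1/2$, and $\Delta\le3$.

**Risk.** The point $(0,Re_0)$ has population risk $R+1-R/n$, while $F(x^t)\ge R+1-U/d-u_0/n$. For $n\ge64$,

$$
F(x^t)-\inf F\ge\frac Rn-\frac{2(R+2)}{n^2}\ge\frac R{2n}.\qquad∎
$$

### Part (c): Memorizing the First Batch

**Parameters.** Set

$$
\theta=2\mu\le\frac1{100},\qquad \alpha=\frac{\theta\min\{\eta_0,\eta_1\}}{16B},\qquad \delta=\frac{\eta_0\alpha^2}B,\qquad \rho=\frac\theta4\alpha^{100\theta},\qquad d=\Big\lceil\frac{2^{T+3}n^2}\theta\Big\rceil .
$$

Then $\alpha^3\le\delta\le\alpha^2\le\rho/16$. Fix the following functions.

- $\phi$ is smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\lambda=1/(8\|\phi'\|_\infty)\le1/32$.
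- $\mathrm{sat}$ is smooth and compactly supported, with $|\mathrm{sat}|\le2$ and $\mathrm{sat}(a)=a$ on $[-1,1]$.
- $h(a)$ equals $1/4-a^2/2$ on $[0,1/2]$, equals $(1-a)^2/2$ on $[1/2,1]$, and vanishes for $a\ge1$.

**A clock.** Run the algorithm on $\theta y^2/2$ from $y_0=1$, with server iterates $y_t$ and local iterates $y_{t,k}$. Round $t$ evaluates gradients in $I_t=[y_{t,K-1},y_t]$. We have $I_0,I_1\subset[0.99,1]$. Because $\eta_{g,t}\ge1$, for $t=0,1$,

$$
y_{t,K-1}-y_{t+1}\ge\eta_{g,t}(y_{t,K-1}-y_{t,K})=\frac{\theta\eta_t}Ky_{t,K-1}\ge8\alpha .
$$

Define $\chi_t(y)=\phi(\operatorname{dist}(y,I_t)/\alpha)$ for $t=0,1$. Near every query point of any round $t'$, this function is constant and equal to $\mathbf 1\{t=t'\}$.

**Construction.** Let $\mathcal A$ consist of all $S\subseteq[d]$ with $|S|\le q$, including $\emptyset$. Put

$$
W_S(z)=\mathbf 1\{z\in S\}+\frac{q-|S|}n\in[0,2].
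$$

Let $\mathcal C$ consist of the vectors $k\in\mathbb Z_{\ge0}^d$ with sum $B$ and support in $\mathcal A$. For $x=(y,u,v)\in\mathbb R\times\mathbb R^d\times\mathbb R^{\mathcal A}$, starting at $(1,0,0)$, define

$$
\begin{aligned}
\ell(x;z)={}&1+\frac\theta2y^2+\rho^2h(\|v\|/\rho)-\lambda\rho^2\sum_{S\in\mathcal A}W_S(z)\,\phi(\|v/\rho-e_S\|)\\
&-\alpha^2\chi_0(y)\,\mathrm{sat}(u_z)-\delta^2\chi_1(y)\sum_{k\in\mathcal C}\phi(\|u/\delta-k\|)\,\mathrm{sat}(v_{\operatorname{supp}k}).
\end{aligned}
$$

In each sum, at most one summand is nonzero at any point. The $h$ term is $1$-smooth. In each of the three cutoff terms, the prefactor is at most the square of the smallest length scale in that term. Hence $\ell$ is smooth with an absolute constant, independently of the dimension. The terms that depend on $z$ have gradients bounded by an absolute constant. Also $\ell\ge0$ and $\ell(x^0;z)\le2$. This verifies Assumptions 1 and 2 and gives $\Delta\le2$.

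**Trajectory.** The coordinate $y$ follows the clock, because $\chi_0$ and $\chi_1$ are locally constant at all query points.

Round $0$ leaves $v=0$ and ends at $u=\delta k$, where $k\in\mathcal C$ counts the sample values read in that round. The vector $u$ never moves again. Let $S=\operatorname{supp}k$.

From then on $v=ae_S$. For $0\le a\le\rho$, the negative minibatch gradient in $v$ is $e_S$ times the sum of three terms:

1. $\min\{a,\rho-a\}$;
2. a term in $[0,\rho/4]$ that vanishes unless $\rho/2<a<3\rho/4$;
3. $\delta^2$, in round $1$ only.

The local iterates of round $1$ satisfy $a\le(e^{1/4}-1)\delta^2\le\rho/4$. At every query the sum therefore lies in $[\min\{a,\rho-a\},\,2(\rho-a)]$. By (9) applied to $\rho-a$, the server values $a_t$ are nondecreasing and stay in $[0,\rho]$. Moreover $a_2\ge\eta_1\delta^2\ge\alpha^7$.

If $a_r<3\rho/4$, the local iterates of round $r$ satisfy $a\ge a_r$ and $\rho-a\ge(\rho-a_r)/2\ge a_r/6$. Thus $a_{r+1}\ge(1+\eta_r/6)a_r\ge e^{\eta_r/7}a_r$. It follows that $a_t<3\rho/4$ implies

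$$
\Gamma_t\le\tfrac12+49\log(1/\alpha)\le50\log(1/\alpha),\qquad y_t\ge e^{-2\theta\Gamma_t}\ge\frac{4\rho}\theta. \tag{10}
$$

**Assumption 3.** The last two terms of $\ell$ vanish at every server iterate. Wherever they are nonzero, $y\ge1/2$, and $\theta y^2/2$ exceeds their total size, which is at most $4\alpha^2$.

On $\mathcal G$, the empirical mean of any $W_{S'}$ is at most $q/n$, with equality when $S'$ consists of sample values. Hence $f_\star=1-\lambda\rho^2q/n$. Note also that $\|\nabla f(x^t)\|\ge\theta y_t$ always.

- On $\mathcal G$, if $a_t<3\rho/4$, then (10) gives $f(x^t)-f_\star\le\frac\theta2y_t^2+\rho^2\le\frac3{4\theta}\|\nabla f(x^t)\|^2$.
- On $\mathcal G$, if $a_t\ge3\rho/4$, then $f(x^t)-f_\star=\frac\theta2y_t^2+\frac12(\rho-a_t)^2\le\frac1{2\theta}\|\nabla f(x^t)\|^2$.
- Outside $\mathcal G$ we have $f(x^t)-f_\star\le2$. This event contributes at most $2n^2/d\le\theta y_t^2/4\le\frac1{4\theta}\mathbb E\|\nabla f(x^t)\|^2$.

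Thus Assumption 3 holds with $\mu=\theta/2$.

**Risk.** The point $(0,0,\rho e_\emptyset)$ has population risk $1-\lambda\rho^2q/n$. Along the trajectory, only the bump at $\rho e_S$ can contribute to the first sum in $\ell$. Therefore

$$
F(x^t)-\inf F\ge\lambda\rho^2|S|\Big(\frac1n-\frac1d\Big)\ge\frac{\lambda\rho^2|S|}{2n}.
$$

Each sample is read in round $0$ with probability $1-(1-Nb/n)^K\ge q/(2n)$. Since $\mathbb P(\mathcal G)\ge1/2$, we get $\mathbb E|S|\ge q/4$. Finally, $(\theta/16)^{200\theta}\ge1600^{-2}$ for $\theta\le1/100$. For every $t\le T$, this gives

$$
\mathbb EF(x^t)-\inf F\ge\frac{\lambda\rho^2q}{8n}\ge c_0\mu^2\Big(\frac{\min\{\eta_0,\eta_1\}}B\Big)^{400\mu}\frac qn.\qquad∎
$$

**Remark (Warm-up helps on the same problem).** When $K=1$, warm-up leaves the clock unchanged, and round $0$ ends at $u=\delta Be_z$ for a single sample $z$. Since $Be_z\in\mathcal C$, the verification of Assumption 3 still applies. With an admissible schedule, this one problem therefore satisfies lower bound (c) without warm-up and upper bound (3) with it.
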